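# A SHORT PROOF OF THE SEPARATION OF EIGENVECTORS IN A RIGHT DEFINITE TWO-PARAMETER HOMOTOPY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plestenjak's continuation method for a real symmetric, diagonal right definite two-parameter eigenvalue problem relies on a uniform lower bound for the distance between the eigenvectors on two analytic homotopy curves that start at different eigenvalues. We derive such a bound from one $2\times2$ determinant and the polarization identity. The proof needs no tensor products and no spectral theory of operator determinants. Our constant is never smaller than the original one, and it is the best possible in terms of the extreme values of the determinant in the definiteness condition. We also give a short convergence proof for the Tensor Rayleigh Quotient Iteration (TRQI). It shows that, with unperturbed shifts, the local convergence to a solution with a nonsingular Jacobian is cubic.

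**Key words.** right definite two-parameter problem, continuation method, Wielandt's inequality, Rayleigh quotient iteration

**AMS subject classifications.** 65F15, 65H20, 15A18, 15A42

## 1. Introduction

Let $A_i,B_i,C_i$ be real symmetric $n_i\times n_i$ matrices, $i=1,2$. A pair $(\lambda,\mu)$ is an *eigenvalue* of the two-parameter problem

$$
\begin{aligned}
A_1x&=\lambda B_1x+\mu C_1x,\\
A_2y&=\lambda B_2y+\mu C_2y
\end{aligned}\tag{1.1}
$$

if both equations have nonzero solutions. Throughout the paper the problem is *right definite*, which means that

$$
D(x,y):=\begin{vmatrix}x^TB_1x&x^TC_1x\\ y^TB_2y&y^TC_2y\end{vmatrix}>0\qquad\text{for all }x,y\ne0. \tag{1.2}
$$

It is *diagonal right definite* if $B_1$ and $C_2$ are also positive definite. All norms are Euclidean or spectral.

Such problems come from separation of variables in boundary value problems, and their general theory is due to Atkinson [1]. Shimasaki [11] used continuation for problems with tridiagonal $A_i$ and diagonal $B_i,C_i$. Plestenjak [8] extended the method to all right definite problems. For later approaches see Rodriguez, Du, You and Lim [10] and Eisenmann [3].

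In the general case the eigenvalue curves of the homotopy may cross. The main theorem of [8], Theorem 3.7, states that the eigenvectors on different curves nevertheless keep a squared distance of at least some $\eta>0$, independent of the homotopy parameter. The step size control in [8] uses the value of $\eta$, so an explicit constant is an essential part of the result.

The only proof of an explicit bound that we know is the one in [8]. It works with an operator determinant $\Delta_0(t)$ of order $n_1n_2$ and has five ingredients:

- the theorem of Browne and Sleeman [2] on $\Delta_0(t)$-orthogonal analytic eigenvectors;
- Atkinson's theorem that $\Delta_0(t)$ is positive definite;
- an extremal problem for vectors orthogonal with respect to a positive definite matrix [8, Lemma 3.5];
- a passage from tensors to their factors [8, Lemma 3.6];
- Volkmer's estimate [12] for the smallest eigenvalue of $\Delta_0(t)$, which makes $\eta$ computable.

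Our proof cites none of these. Two curves give a singular $2\times2$ matrix, and polarization writes its determinant as a signed sum of four values of the determinant in the definiteness condition. Bounding these four values proves the theorem. Since only decomposable tensors enter, implicitly, the factor $\min(n_1,n_2)$ in Volkmer's estimate is not lost.

The $2\times2$ matrix is classical. It underlies the orthogonality of eigenvectors for different eigenvalues [1], and it appears in a lemma of Ji, Jiang and Lee reproduced in [8, Lemma 4.1]. For a single quadratic form, our polarization step is a standard way to prove Wielandt's inequality [13]; see Lin and Sinnamon [5] for that inequality and its cases of equality. What we add is the observation that it can be applied to $x$ and $y$ separately, which makes the spectrum of $\Delta_0(t)$ irrelevant.

In §2 we set up the homotopy, and in §3 we prove the main theorem. The remaining sections are supplements on which §3 does not depend. In §4 we verify that the curves exist, in §5 we treat the convergence of TRQI [8, Theorem 4.4], and §6 contains two examples.

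## 2. The homotopy

The following lemma is [8, Lemma 2.2]. A single substitution replaces the case analysis given there.

LEMMA 2.1. *An invertible linear substitution of $\lambda$ and $\mu$ makes a right definite problem diagonal right definite.*

*Proof.* Fix $x_0,y_0\neq0$ and let $b_1,c_1$ and $b_2,c_2$ be the rows of the determinant $D(x_0,y_0)$. Substitute $\lambda=c_2\lambda'-c_1\mu'$ and $\mu=-b_2\lambda'+b_1\mu'$. This multiplies $D$ by $D(x_0,y_0)>0$. The new matrices $B_i'=c_2B_i-b_2C_i$ and $C_i'=b_1C_i-c_1B_i$ satisfy $x^TB_1'x=D(x,y_0)$ and $y^TC_2'y=D(x_0,y)$. □

In §§2–4 the problem is diagonal right definite. As in [8], choose real symmetric $W_1,W_2$ such that $W_1x=\lambda B_1x$ has $n_1$ distinct eigenvalues and $W_2y=\mu C_2y$ has $n_2$ distinct eigenvalues. With $A_i(t):=(1-t)W_i+tA_i$, the homotopy is

$$
\begin{aligned}
A_1(t)x&=\lambda B_1x+t\mu C_1x,&\qquad \|x\|&=1,\\
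A_2(t)y&=t\lambda B_2y+\mu C_2y,&\qquad \|y\|&=1,
\end{aligned}\tag{2.1}
$$

for $t\in[0,1]$. At $t=0$ it has $N:=n_1n_2$ distinct eigenvalues $(\lambda,\mu)$.

A *homotopy curve* is a solution $(x(t),y(t),\lambda(t),\mu(t))$ of (2.1) that is real analytic on $[0,1]$. The continuation method follows $N$ such curves $\vartheta_i=(x_i,y_i,\lambda_i,\mu_i)$, one from each initial eigenvalue.

We define

$$
K(x_1,x_2;y_1,y_2;t):=\begin{bmatrix}x_1^TB_1x_2&t\,x_1^TC_1x_2\\ t\,y_1^TB_2y_2&y_1^TC_2y_2\end{bmatrix},
\qquad D(x,y,t):=\det K(x,x;y,y;t).
$$

Then

$$
D(x,y,t)=(1-t^2)(x^TB_1x)(y^TC_2y)+t^2D(x,y),
$$

which is positive for $x,y\neq0$. By compactness and homogeneity there are constants $0<\delta\le L$ with

$$
\delta\|x\|^2\|y\|^2\le D(x,y,t)\le L\|x\|^2\|y\|^2\qquad\text{for all }x,y\text{ and }t\in[0,1]. \tag{2.2}
$$

We fix any such pair and put

$$
\kappa:=\frac{L-\delta}{L+\delta}\in[0,1).
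$$

One admissible choice is $\delta=\delta_2$ and $L=M$, where

$$
\delta_2:=\min_{\|x\|=\|y\|=1}\min\{D(x,y,0),D(x,y,1)\},\qquad M:=\|B_1\|\|C_2\|+\|C_1\|\|B_2\|. \tag{2.3}
$$

These are the two quantities computed in [8].

## 3. Distance between eigenvectors

LEMMA 3.1. *If the homotopy curves $\vartheta_i$ and $\vartheta_j$ start at different eigenvalues, then*

$$
\det K(x_i(t),x_j(t);y_i(t),y_j(t);t)=0\qquad\text{for all }t\in[0,1].
$$

*Proof.* Multiply the two equations (2.1) for $\vartheta_i$ by $x_j^T$ and $y_j^T$. Multiply those for $\vartheta_j$ by $x_i^T$ and $y_i^T$, and subtract. By symmetry the terms with $A_1(t)$ and $A_2(t)$ cancel, leaving

$$
K(x_i,x_j;y_i,y_j;t)\begin{bmatrix}\lambda_i-\lambda_j\\ \mu_i-\mu_j\end{bmatrix}=0.
$$

The vector is nonzero at $t=0$, and hence for all small $t$. So the determinant vanishes for small $t$. Being analytic, it vanishes on $[0,1]$. □

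LEMMA 3.2. *Let $x_1,x_2,y_1,y_2$ be unit vectors with $\det K(x_1,x_2;y_1,y_2;t)=0$ for some $t\in[0,1]$. Then*

$$
|x_1^Tx_2|\,|y_1^Ty_2|\le\kappa.
$$

*Proof.* Put $a=x_1^Tx_2$, $b=y_1^Ty_2$, $x_\pm=x_1\pm x_2$ and $y_\pm=y_1\pm y_2$. Then $\|x_\pm\|^2=2(1\pm a)$ and $\|y_\pm\|^2=2(1\pm b)$.

The determinant of $K$ is a symmetric bilinear form in $(x_1,x_2)$, and also in $(y_1,y_2)$. Polarizing in both pairs and using (2.2), we get

$$
\begin{aligned}
0=16\det K&=D(x_+,y_+,t)+D(x_-,y_-,t)-D(x_+,y_-,t)-D(x_-,y_+,t)\\
&\ge4\delta\big[(1+a)(1+b)+(1-a)(1-b)\big]-4L\big[(1+a)(1-b)+(1-a)(1+b)\big]\\
&=8\delta(1+ab)-8L(1-ab).
\end{aligned}
$$

Thus $ab\le\kappa$. Replacing $x_2$ by $-x_2$ gives $-ab\le\kappa$. □

THEOREM 3.3. *Let (1.1) be diagonal right definite and let $0<\delta\le L$ satisfy (2.2). If the homotopy curves $\vartheta_i$ and $\vartheta_j$ start at different eigenvalues, then for every $t\in[0,1]$*

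$$
\max\big(\|x_i(t)-x_j(t)\|^2,\ \|y_i(t)-y_j(t)\|^2\big)\ \ge\ \eta:=2\left(1-\sqrt{\frac{L-\delta}{L+\delta}}\right)>0. \tag{3.1}
$$

*Proof.* By Lemmas 3.1 and 3.2, one of the numbers $|x_i^Tx_j|$ and $|y_i^Ty_j|$ is at most $\sqrt\kappa$. For unit vectors $\|v-w\|^2=2-2v^Tw$, and (3.1) follows. □

The bound holds also where the eigenvalues of the two curves coincide, and it does not depend on the signs of the eigenvectors.

Theorem 3.3 contains [8, Theorem 3.7] together with its constant. The argument in [8] gives (3.1) with $\delta$ and $L$ replaced by lower and upper bounds for the eigenvalues of

$$
\Delta_0(t)=B_1\otimes C_2-t^2C_1\otimes B_2,\qquad t\in[0,1].
$$

Since $D(x,y,t)=(x\otimes y)^T\Delta_0(t)(x\otimes y)$, all such bounds satisfy (2.2). The computable bounds of [8, Lemma 3.8] are $\delta_2/\min(n_1,n_2)$ and $M$. By (2.3) we may use $\delta_2$ and $M$, which gives a strictly larger $\eta$ when $n_1,n_2\ge2$.

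## 4. Existence of the homotopy curves

Theorem 3.3 applies to the curves however they are obtained. In [8] their existence is quoted from [2]. For completeness we derive it from the following one-parameter result.

THEOREM 4.1 (Rellich [9]; see also [4, Chapter II, §6]). *A real symmetric matrix that is analytic in $t\in[0,1]$ has eigenvalues and a real orthonormal basis of eigenvectors that are analytic on $[0,1]$.*

PROPOSITION 4.2. *Under the assumptions of §2, a homotopy curve starts at each of the $N$ initial eigenvalues.*

*Proof.* At $t=0$ the Jacobian of (2.1) splits into two bordered matrices. They are nonsingular, because the eigenvalues are simple and $B_1,C_2$ are positive definite. The implicit function theorem therefore gives $N$ continuous solutions of (2.1) for small $t$. Put

$$
\Delta_1(t)=A_1(t)\otimes C_2-tC_1\otimes A_2(t),\qquad \Delta_2(t)=B_1\otimes A_2(t)-tA_1(t)\otimes B_2.
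$$

Substitution of (2.1) shows that $z=x\otimes y$ satisfies $\Delta_1z=\lambda\Delta_0z$ and $\Delta_2z=\mu\Delta_0z$. Choose $c\in\mathbb R$ so that the $N$ initial values of $\lambda+c\mu$ are distinct. For small $t$, the $N$ local solutions then give all eigenvalues of the pencil $(\Delta_1+c\Delta_2,\Delta_0)$, and these eigenvalues are simple.

As $B_1$ and $C_2$ are positive definite, there is a basis $(e_k)$ that diagonalizes both forms $B_1,C_1$, and a basis $(f_l)$ that diagonalizes both forms $B_2,C_2$. The matrix $P(t)$ with columns $e_k\otimes f_l/\sqrt{D(e_k,f_l,t)}$ is analytic and satisfies $P^T\Delta_0P=I$. Theorem 4.1, applied to $P^T(\Delta_1+c\Delta_2)P$, gives an analytic eigenbasis of the pencil on $[0,1]$. Hence for each local solution there is an analytic $z(t)\ne0$ on $[0,1]$ that is a multiple of $x(t)\otimes y(t)$ for small $t$.

Extend $\lambda$ and $\mu$ to $[0,1]$ by $\lambda=z^T\Delta_1z/z^T\Delta_0z$ and $\mu=z^T\Delta_2z/z^T\Delta_0z$. Write $z$ as an $n_1\times n_2$ matrix $Z$, with $x\otimes y$ corresponding to $xy^T$. For small $t$, all $2\times2$ minors of $Z$ vanish and

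$$
(A_1(t)-\lambda B_1-t\mu C_1)Z=0,\qquad (A_2(t)-t\lambda B_2-\mu C_2)Z^T=0.
$$

By analyticity these identities hold on $[0,1]$. So $ZZ^T$ and $Z^TZ$ have rank one throughout, and Theorem 4.1 gives analytic unit vectors $x(t)$ and $y(t)$ spanning their ranges. These vectors satisfy (2.1). □

## 5. Convergence of TRQI

In this section we assume only (1.2). Write $\nu=(\lambda,\mu)^T$, $E_i(\nu)=\lambda B_i+\mu C_i$ and $u=(x,y,\nu)$, and let

$$
F(u)=\Big((A_1-E_1(\nu))x,\ (A_2-E_2(\nu))y,\ \tfrac12(x^Tx-1),\ \tfrac12(y^Ty-1)\Big).
$$

For unit vectors $x,y$, the *tensor Rayleigh quotient* $\rho(x,y)$ is the solution of

$$
K(x,x;y,y;1)\,\rho=\begin{bmatrix}x^TA_1x\\ y^TA_2y\end{bmatrix}.\tag{5.1}
$$

By Cramer's rule this agrees with [8, (4.7)]. The form (5.1) is also used in [3].

A *step with shift $\nu$* from unit vectors $x,y$ consists of one Newton step for $F$ at $(x,y,\nu)$, followed by normalization. That is, we solve

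$$
\begin{aligned}
(A_1-E_1(\nu))\tilde x&=E_1(\tilde\nu-\nu)x,&\qquad x^T\tilde x&=1,\\
(A_2-E_2(\nu))\tilde y&=E_2(\tilde\nu-\nu)y,&\qquad y^T\tilde y&=1,
\end{aligned}\tag{5.2}
$$

and set $x^{\rm new}=\tilde x/\|\tilde x\|$ and $y^{\rm new}=\tilde y/\|\tilde y\|$. TRQI repeats this step with the shift $\rho(x,y)$.

Fix a zero $u^*=(x^*,y^*,\nu^*)$ of $F$ and put $e(x,y)=\|x-x^*\|+\|y-y^*\|$. Constants below depend only on the problem and on $u^*$.

LEMMA 5.1. *For all unit vectors $x,y$ we have $\|\rho(x,y)-\nu^*\|\le c_1e(x,y)^2$.*

*Proof.* The matrices $S_i=A_i-E_i(\nu^*)$ are symmetric, and $S_1x^*=0$, $S_2y^*=0$. Hence (5.1) gives

$$
K(x,x;y,y;1)(\rho-\nu^*)=\begin{bmatrix}x^TS_1x\\ y^TS_2y\end{bmatrix}=\begin{bmatrix}(x-x^*)^TS_1(x-x^*)\\ (y-y^*)^TS_2(y-y^*)\end{bmatrix}.
$$

By (1.2) and compactness, the inverse of the matrix on the left is uniformly bounded. □

LEMMA 5.2. *Let $F'(u^*)$ be nonsingular. If $x,y$ are unit vectors and $u=(x,y,\nu)$ is close enough to $u^*$, then the step with shift $\nu$ is well defined and*

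$$
e(x^{\rm new},y^{\rm new})\le c_2\|\nu-\nu^*\|\,e(x,y).
$$

*Proof.* Near $u^*$ the inverse of $F'(u)$ exists and is bounded, so (5.2) has a unique solution. We may also assume $x^Tx^*\ge\frac12$ and $y^Ty^*\ge\frac12$.

Rescale the exact eigenvectors to $\hat x=x^*/(x^Tx^*)$ and $\hat y=y^*/(y^Ty^*)$. Then

$$
\|\hat x-x\|^2=(x^Tx^*)^{-2}-1\le4\|x-x^*\|^2,
$$

and likewise for $y$. We have $(A_1-E_1(\nu))\hat x=E_1(\nu^*-\nu)\hat x$ and $x^T\hat x=1$, with the same relations for $\hat y$. Subtracting them from (5.2) gives

$$
F'(u)\begin{bmatrix}\tilde x-\hat x\\ \tilde y-\hat y\\ \tilde\nu-\nu^*\end{bmatrix}
=\begin{bmatrix}E_1(\nu-\nu^*)(\hat x-x)\\ E_2(\nu-\nu^*)(\hat y-y)\\ 0\\ 0\end{bmatrix}.
$$

Thus $\|\tilde x-\hat x\|$ and $\|\tilde y-\hat y\|$ are $O(\|\nu-\nu^*\|\,e(x,y))$. Finally, $\hat x/\|\hat x\|=x^*$ and $\|\hat x\|\ge1$, so $\|x^{\rm new}-x^*\|\le2\|\tilde x-\hat x\|$. The same holds for $y$. □

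THEOREM 5.3. *Let (1.1) be right definite and let $F'(u^*)$ be nonsingular. If the unit vectors $x_0,y_0$ are close enough to $x^*,y^*$, then the TRQI iterates $u_k=(x_k,y_k,\rho(x_k,y_k))$ are well defined, converge to $u^*$, and satisfy*

$$
\|u_{k+1}-u^*\|\le c\,\|u_k-u^*\|^3.
$$

*In particular, this estimate holds for large $k$ along every TRQI sequence that converges to $u^*$.*

*Proof.* Put $e_k=e(x_k,y_k)$. The two lemmas give $e_{k+1}\le c_1c_2e_k^3$, so $e_k$ decreases to zero if $e_0$ is small. Moreover, $\|u_{k+1}-u^*\|\le e_{k+1}+c_1e_{k+1}^2$ and $e_k\le2\|u_k-u^*\|$. □

This implies the quadratic estimate of [8, Theorem 4.4]. The cause of the third order is the same as for the symmetric Rayleigh quotient iteration [7], and Nguyen [6] gives a general criterion for cubic convergence of iterations of this kind. We claim no novelty for that mechanism.

The implementation in [8] perturbs the shift when one of the matrices $A_i-E_i(\nu)$ is singular. Near $u^*$, the system (5.2) needs no such perturbation. If a sufficiently small perturbation $p_k$ is made anyway, the lemmas give $e_{k+1}\le c_2(c_1e_k^2+\|p_k\|)e_k$. The convergence is then at least quadratic for $\|p_k\|=O(e_k)$ and cubic for $\|p_k\|=O(e_k^2)$.

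## 6. Examples

We first show that (3.1) cannot be improved in terms of $\delta$ and $L$. For $0<s<1$ take

$$
B_1=C_2=I,\qquad C_1=B_2=\begin{bmatrix}s&0\\0&-s\end{bmatrix},\qquad A_1=A_2=W_1=W_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
$$

The best constants in (2.2) are $\delta=1-s^2$ and $L=1+s^2$, so $\kappa=s^2$. Direct substitution shows that

$$
\lambda(t)=\mu(t)=\frac{\pm1}{\sqrt{1-s^2t^2}},\qquad
x(t)=y(t)=\left(\pm\sqrt{\frac{1-st}{2}},\ \sqrt{\frac{1+st}{2}}\right)^T
$$

are two homotopy curves with different initial eigenvalues. Their $x$-components have inner product $st$, and so do their $y$-components. At $t=1$ both squared distances equal $2(1-s)=\eta$. Multiplying the first equation of (2.1) by a positive number scales $\delta$ and $L$ together, so equality occurs for every pair $0<\delta<L$.

For the example with $n_1=n_2=3$ in [8, §5], the reported values are $\delta_2=0.2188$ and $M=22.6292$, and the constant obtained there is $\eta=0.0064$. With the same two values, Theorem 3.3 gives $\eta\approx0.0192$.
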